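# Random Pruning Before Training Can Improve Generalization Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that are pruned at random before training sometimes generalize better than dense ones. This work proves that the gain can be exponential, and that any fixed pruning fraction is enough. We give a classification task on $d$-dimensional Gaussian inputs that a three-layer network learns by plain stochastic gradient descent (SGD) from $\mathrm{poly}(d)$ samples once a random 1% of its weights is removed. Without pruning, one-pass SGD on the same network stays close to random guessing for $e^{\Omega(d)}$ samples, whatever the initialization scales, learning rates and batch sizes. This separation needs no complexity assumption. If $m$ is the first-layer width and each weight is kept with probability $p$, the gain appears at $1-p\asymp 1/m$ and disappears at $p\asymp 1/m$. The positive result holds for general data distributions and identifies the mechanism: the mask lets the network use every coordinate in the *support* of its gradients, whereas a dense network is confined to their *span*.

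## 1 Introduction

The lottery ticket experiments of Frankle and Carbin (2019) showed that a network can be pruned at initialization and still be trained to full accuracy. Even random masks can match, and sometimes beat, the dense model (Liu et al., 2022). This is puzzling, because a random mask contains no information about the task.

Yang et al. (2023) began the study of this effect through training dynamics. For a two-layer network on a signal-plus-noise model, they proved an upper bound on the test loss that improves under mild pruning, and showed that over pruning destroys generalization. In their setting the dense network also generalizes, and the two are compared through upper bounds only. They asked about general data, deeper networks, and the transition between regimes. We address the question behind their work:

> *Can a randomly pruned network efficiently learn something that the dense network cannot? If so, for which data and which pruning fractions?*

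We study a three-layer network in which every weight is kept independently with probability $p$. Our contributions are the following.

- **Mild pruning.** For a general data distribution, call a coordinate reachable if it is correlated with the label given the coordinates already reached. If boundedly many coordinates are reachable, the pruned network competes with every Lipschitz function of them, using a number of samples linear in $d$ (Theorem 3.1).
- **Under pruning.** On an explicit task of this kind, dense and almost dense networks need exponentially many samples (Theorem 4.1). Under a standard lattice assumption, no polynomial amount of extra width or data reuse helps the dense network (Theorem 4.2).
- **Over pruning.** On the same task, learning fails when $pm\to0$ (Theorem 5.1). The three results locate both transitions up to constant factors.

The table summarizes the outcome for the task of Definition 2.3, with $\gamma=6\sqrt d$, a small constant $\mu$, and first-layer width $m=o(d)$.

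| Pruning regime | Outcome of training |
|---|---|
| $m(1-p)\to0$, including the dense network | near chance for $e^{\Omega(d)}$ samples |
| $m\min\{p,1-p\}\to\infty$ | error $\epsilon$ from $\mathrm{poly}(d/\epsilon)$ samples |
| $mp\to0$ | near chance for any number of samples |

The mechanism is simple. Suppose that the label depends on $x_1$ and $x_2$, but that the gradient reveals only the direction $e_1+e_2$. Every dense neuron moves along this direction, and $e_1-e_2$ stays hidden. A neuron that has lost its connection to $x_2$ moves along $e_1$ instead. The pruned layer therefore spans the whole plane.

### 1.1 Related Works

**Pruning and Generalization.** Zhang et al. (2021) analyze sparse training when the mask is informed by a sparse teacher. Vural and Erdogdu (2024) select coordinates from the data and obtain polynomial gains for sparse single- and multi-index models, measured against a correlational query lower bound. Our mask is independent of the data, and our lower bound concerns SGD itself.

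**Sparse and Dense Architectures.** The rotational symmetry of dense training is known to cost polynomial factors in sample complexity (Ng, 2004; Li et al., 2021; Warmuth et al., 2021) and to imply computational limitations (Abbe and Boix-Adserà, 2022). Malach and Shalev-Shwartz (2021) separate convolutional from dense networks superpolynomially, using connectivity matched to the task. On Boolean inputs, highly sparse random connectivity or initialization helps to learn staircases and parities (Abbe et al., 2021; Edelman et al., 2023). In our separation each neuron may keep 99% of its inputs.

**Analyses of Feature Learning.** We borrow the scheme of large first-layer steps followed by fitting the output layer from Ba et al. (2022), Damian et al. (2022) and Dandi et al. (2024). Ba et al. showed that the first dense gradient is nearly of rank one. Dandi et al. described the subspaces reached by later steps, which Proposition 3.3(b) restates in our setting. Definition 2.1 adapts the merged staircase of Abbe et al. (2022).

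**Hardness of Periodic Targets.** Periodic targets are hard for methods with inexact gradients (Shamir, 2018) and under lattice assumptions (Song et al., 2021). Barzilai and Shamir (2026) prove lower bounds for vanilla SGD by tracking the alignment of the first layer with the target. They assume small learning rates and well-conditioned gradients. Our comparison must allow large steps and masks, so we prove the bound we need directly. We use their notion of alignment, and the device of stopping the learner at its first significant progress, which comes from Raz (2017).

## 2 Preliminaries and Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. For $x\in\mathbb R^d$ let $\bar x=(1,x)$, with coordinates $0,\dots,d$. For a set $J$ of coordinates, $\mathrm{Lip}_L(J)$ is the class of functions of $\bar x_J$ that are $L$-Lipschitz and bounded by $L$. With $\ell(F,y)=\log(1+e^{-yF})$, the test loss and test error are
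$$\mathcal L(F)=\mathbb E\,\ell(F(x),y),\qquad \mathrm{err}(F)=\mathbb P(yF(x)\le0).$$

### 2.1 Settings

Throughout, $y\in\{\pm1\}$, $\mathbb Ex=0$ and $\mathrm{Cov}(x)\preceq \mathrm{Id}$. Hence $\mathbb E\bar x\bar x^\top\preceq \mathrm{Id}$.

**Definition 2.1 (Reachable coordinates).** Let $I_0=\emptyset$ and
$$I_{t+1}=I_t\cup\{i:\ \mathbb E[y\bar x_i\mid \bar x_{I_t}]\text{ is not almost surely zero}\}.$$

**Condition 2.2.** We have $\mathbb Ey\neq0$, so that $0\in I_1$. The set $I=I_K$ has $k$ elements, where $1\le K\le k$. There is $L\ge1$ such that for every $t<K$ and $i\in I_{t+1}\setminus I_t$, some $\phi\in\mathrm{Lip}_L(I_t)$ satisfies $\mathbb E[y\bar x_i\phi]\ge1$.

The last requirement only quantifies the correlations, since it always holds for some finite $L$. We do not assume that the coordinates are independent, or that $\bar x_I$ determines $y$.

The separation uses a halfspace with a wavy boundary.

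**Definition 2.3 (Wavy halfspace).** Let $x\sim\mathcal N(0,\mathrm{Id})$, $z_1=(x_1+x_2)/\sqrt2$, $z_2=(x_1-x_2)/\sqrt2$, and
$$y=\mathrm{sign}\big(\mu(1+z_1)+\cos(\gamma z_2)\big).$$
We assume that $d$ exceeds an absolute constant, $\log d\le\gamma\le6\sqrt d$, and $1/d\le\mu\le1/10$.

**Network architecture and random pruning.** With $\sigma=\tanh$, the network is
$$F_\theta(x)=\langle a,\sigma(V\sigma(W\bar x))\rangle,\qquad W\in\mathbb R^{m\times(d+1)},\quad V\in\mathbb R^{N\times m},\quad a\in\mathbb R^N .$$
Each weight is kept independently with probability $p$. The others are zero throughout training. We write $M$ for the mask of $W$. The surviving entries of $W$, $V$ and $a$ are initialized as independent centered Gaussians with standard deviations $\sigma_0$, $N^{1/4}$ and $1/N$, respectively.

**Training algorithm.** Every step is a gradient step for $\ell$ on a fresh batch of $B=N(d+1)$ samples. Steps $t=0,\dots,K-1$ update the first layer, with a learning rate $\eta_t$ drawn uniformly from $[H_t,2H_t]$. The next $T$ steps update all layers with learning rate $1/N$.

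When $K=1$, we take $\eta_0=H_0$ and apply the first step to all layers. The algorithm is then **plain SGD**: at every step, all parameters share one learning rate. This is the case used in the separation.

## 3 Mild Pruning

### 3.1 Main result

We state the result for a fixed first-layer mask. Neuron $j$ is *private* to $i\in I$ if $M_{ji}=1$ and $M_{ji'}=0$ for all $i'\in I\setminus\{i\}$.

**Theorem 3.1 (Main Theorem for Mild Pruning).** Assume Condition 2.2. Let $\epsilon,\delta\in(0,1/2]$, $p\in(0,1]$ and $\Lambda=mL/(p\epsilon\delta)$. Let the upper layers be pruned at random, and let $M$ satisfy one of the following:

- (a) every $i\in I$ has a private neuron;
- (b) $K=1$ and the columns of $M$ indexed by $I$ are linearly independent.

There are $N,T,H_0,\dots,H_{K-1}\le\Lambda^{C(k)}$, depending only on $k,m,L,p,\epsilon,\delta$, such that for every $\sigma_0\le N^{-3}d^{-1/2}$, with probability at least $1-\delta$ the last iterate satisfies
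$$\mathcal L(F_\theta)\le\inf_{\phi\in\mathrm{Lip}_L(I)}\mathcal L(\phi)+\epsilon .$$
The algorithm uses at most $d\,\Lambda^{C(k)}$ samples.

A random mask violates (a) with probability at most $k\exp(-mp(1-p)^{k-1})$. For $m\ge k$, its columns in $I$ are dependent with probability at most $k\max\{p,1-p\}^{m-k+1}$. Indeed, a vector in a given subspace of dimension below $k$ is determined by $k-1$ suitable coordinates, so each column lies in the span of the earlier ones with probability at most $\max\{p,1-p\}^{m-k+1}$ (Odlyzko, 1988). Thus a first layer of constant width suffices for every fixed $p\in(0,1)$.

**Corollary 3.2.** On the wavy halfspace with $m\ge3$, plain SGD on the randomly pruned network reaches $\mathrm{err}(F_\theta)\le\epsilon$ from
$$d\cdot\Big(\frac{m\gamma}{p\mu\epsilon\delta}\Big)^{C}$$
samples, with probability at least $1-\delta-3\max\{p,1-p\}^{m-2}$. Here $C$ is an absolute constant.

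For example, one may take $p=0.99$ and $m=1000$. In this task $I=\{0,1,2\}$. By (b), it is even enough to delete **two weights** from the dense network: one from $x_1$ and one from $x_2$, entering different neurons.

The next proposition shows that $I_K$ is the right benchmark, and contrasts it with dense training.

**Proposition 3.3 (Support and span).** Let $\mathbb Ey\ne0$. Consider any model $\Theta(\vartheta,W\bar x)$ that is differentiable and Lipschitz in its second argument. Train it by gradient descent on $\mathcal L$ from $W_0=0$.

- (a) If the coordinates of $x$ are independent, then for every mask, $W_t$ vanishes outside the columns $I_t$.
- (b) If $x$ is standard Gaussian and there is no mask, the rows of $W_t$ lie in $S_t$. Here $S_0=\mathrm{span}(e_0)$ and $S_{t+1}=S_t+\mathrm{span}\{\mathbb E[yf(P_{S_t}\bar x)\bar x]:f\text{ bounded}\}$, with $P_{S_t}$ the orthogonal projection onto $S_t$.

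*Proof.* Since $-\ell'(F,y)=y/2-\tanh(F/2)/2$, each row of the gradient before masking has the form
$$\mathbb E[yf_1(W_t\bar x)\bar x]+\mathbb E[f_2(W_t\bar x)\bar x]$$
with $f_1,f_2$ bounded. Argue by induction. In (a), the first term is supported on $I_{t+1}$ by definition, and the second on $I_t\cup\{0\}$ by independence. In (b), the first term lies in $S_{t+1}$. The second lies in $S_t$, because the part of $\bar x$ orthogonal to $S_t$ is centered and independent of the rest. ∎

For the wavy halfspace, and already for $y=\mathrm{sign}(z_1+z_2^2)$, we have $I_1=\{0,1,2\}$ but $S_t=\mathrm{span}(e_0,e_1+e_2)$ for all $t\ge1$.

### 3.2 Proof Outline

The full proof is in Appendix B.

**Initialization.** The upper layers define a smooth random function of the first-layer output. If the first layer is well conditioned on a set of coordinates, then every tanh feature of those coordinates with weights of moderate size is approximated by many second-layer neurons. This holds uniformly over first layers, so it applies to the trained one.

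**Feature Growing Phase.** In the idealized dynamics, a neuron private to $i$ stays at zero until $i$ becomes reachable. Until then, its outgoing weights have not influenced training. Its first nonzero gradient is therefore conditionally Gaussian, and we bound the variance from below. After $K$ steps the private neurons form a diagonal matrix with large entries.

**Converging Phase.** With learning rate $1/N$, the two lower layers barely move. The output layer tracks gradient descent on a smooth convex objective.

**Generalization Analysis.** The batches are fresh, so this objective is a population loss. We compare it with the loss of an arbitrary Lipschitz function of $\bar x_I$.

## 4 Under Pruning

The lower bound covers a much larger class of models and algorithms. Consider any model $\Theta(\vartheta,W\bar x)$ whose first layer has $m$ rows and a Bernoulli($p$) mask $M$. The upper part may have any depth, size and activations. Before masking, the entries of $W_0$ are i.i.d. from any law.

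By **one-pass SGD** we mean any procedure of the following form. For each fresh sample, it computes a vector $\zeta\in\mathbb R^m$ from the current and past values of $(W\bar x,y)$ and its own randomness. It sums $M\odot(\zeta\bar x^\top)$ over a batch and updates $W$, with momentum and weight decay allowed. The batch sizes, the hyperparameters and $\vartheta$ may depend arbitrarily on the same information. This includes backpropagation for every loss, and in particular the algorithm of Section 2.

**Theorem 4.1 (Main Theorem for Under Pruning).** There is an absolute constant $c>0$ with the following property. On the wavy halfspace, if $m\le d/240$ and one-pass SGD uses at most $e^{c\gamma^2}$ samples, then its output $F$ satisfies
$$\mathbb E\,\mathrm{err}(F)\ge\frac12-\mu-O\Big(m(1-p)+\frac md+e^{-c\gamma^2}\Big).$$

Fix $m,\mu,\epsilon,\delta$, and compare $p=1$ here with any fixed $p<1$ in Corollary 3.2. For $\gamma=6\sqrt d$, pruning reduces the sample complexity from $e^{\Omega(d)}$ to $\mathrm{poly}(d)$. For $\gamma=\log d$, it reduces it from $d^{\Omega(\log d)}$ to $d\,\mathrm{polylog}(d)$.

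**Remark.** The initial law may have an atom at zero. So the network also fails if it starts from the pruned initialization and the mask is then released. The gain comes from the action of the mask on the gradients.

**Proof Outline.** Let $\alpha_t$ be the projection of the hidden direction onto a subspace containing the vectors that SGD stores. While $|\alpha_t|^2\le1/2$, the label oscillates so fast in the unseen part of the input that it is almost orthogonal to every polynomial of moderate degree. If the labels carried no information about that direction, the moments of $\alpha_t$ would stay small, and their conditional expectations would be polynomials of this kind. So the moments also stay small under the true labels. Appendix C gives the details.

For wide first layers and repeated passes over the data, we have a conditional statement. A learner is *rotation equivariant* if applying one orthogonal map to all training and test inputs leaves the law of its predictions unchanged. This holds for SGD and full-batch gradient descent on dense networks with centered Gaussian first-layer initialization (Ng, 2004).

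**Theorem 4.2.** Let $\gamma=6\sqrt d$. Suppose that a polynomial-time rotation-equivariant learner attains error at most $1/2-\mu$ on the wavy halfspace with probability at least $1/2$. Then a polynomial-time quantum algorithm approximates the worst-case lattice problem GapSVP within a polynomial factor.

## 5 Over Pruning

**Theorem 5.1 (Main Theorem for Over Pruning).** On the wavy halfspace, with probability at least $1-mp$ over the mask, every choice of weights has $\mathrm{err}(F_\theta)\ge1/2-2\mu$.

The reason is that $x_1$ is disconnected from the network. The proof is in Appendix D. Corollary 3.2 shows that this obstruction gives the true threshold: for $p\le1/2$, training succeeds with high probability once $mp$ is a large constant.

## 6 Discussion and Future Direction

Random pruning can change which problems SGD solves in polynomial time, even when it leaves the size of the model almost unchanged. Different neurons receive different pieces of the same gradient, and the pieces span more than the gradient does.

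Our results have limits. The gain requires the relevant structure to lie in few input coordinates. The positive theorem uses particular initialization scales and large early steps, it freezes the upper layers at first when $K>1$, and its polynomial exponents are not optimized. The unconditional lower bound concerns one-pass training with a first layer narrower than the input. It does not cover batch normalization, and neither lower bound covers coordinatewise optimizers such as Adam. It would be interesting to know whether the same effect occurs with a constant learning rate, and how much it contributes on real data.

## A Preliminary for Analysis

We use $|\sigma|,|\sigma'|,|\sigma''|,|\ell'|,|\ell''|\le1$, together with $|\sigma(u)-u|\le u^2$ and $|1-\sigma'(u)|\le|u|$. Since $\mathbb E\bar x\bar x^\top\preceq\mathrm{Id}$, every fixed matrix $Z$ and random vector $Y$ satisfy
$$\mathbb E|Z\bar x|^2\le\|Z\|_F^2,\qquad \|\mathbb E[Y\bar x^\top]\|_F^2\le\mathbb E|Y|^2. \tag{1}$$

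We also use the maximal inequality for a class $\mathcal A$ of sets of VC dimension $D\geq 1$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). For i.i.d. $X_l$ and a function $w$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1{\sqrt N}\sum_{l=1}^N\big(w(X_l)1_A(X_l)-\mathbb E[w1_A]\big)\Big|\le C\sqrt{D\,\mathbb Ew^2}. \tag{2}$$

**Lemma A.1 (Approximation).** There is $R$ with $L\le R\le(L/\epsilon)^{C(k)}$ such that the following holds. Let $0\in J$, $|J|\le k$, $\phi\in\mathrm{Lip}_L(J)$ and $\varsigma\in\{\sigma,\sigma'\}$. Then some signed measure $\nu$ on $\{g\in\mathbb R^J:|g|\le R\}$, of total variation at most $R$, satisfies
$$\Big\|\phi-\int\varsigma(\langle g,\bar x_J\rangle)\,d\nu(g)\Big\|_{L^2}\le\epsilon .$$

*Proof.* If $J=\{0\}$, a point mass suffices. Otherwise write $\bar x_J=(1,z)$, so that $\mathbb E|z|^2\le k$. We make four changes to $\phi$, each costing at most $\epsilon/4$ in $L^2$.

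First, multiply $\phi$ by a 1-Lipschitz cutoff that equals one for $|z|\le\rho=4L\sqrt k/\epsilon$ and zero for $|z|\ge\rho+1$. The product is $2L$-Lipschitz. Second, convolve with $\mathcal N(0,h^2\mathrm{Id})$, where $h=\epsilon/(8L\sqrt k)$. The result is $\int e^{\mathrm i\langle\omega,z\rangle}A(\omega)\,d\omega$ with $|A(\omega)|\le L(2\rho+2)^ke^{-h^2|\omega|^2/2}$. Hence $\int(1+|\omega|)|A|\le P$ for some $P\le(L/\epsilon)^{C(k)}$. Third, discard the frequencies with $|\omega|>4P/\epsilon$.

For the fourth change, let $\psi=\sigma'$ if $\varsigma=\sigma'$, and $\psi=\sigma(\cdot+1)-\sigma(\cdot-1)$ if $\varsigma=\sigma$. Both functions are positive and decay exponentially. The number $\hat\psi(1)=\int\psi(u)e^{-\mathrm iu}du$ equals $\pi/\sinh(\pi/2)$ in the first case, and $2\sin(1)$ times this in the second. As in Irie and Miyake (1988),
$$e^{\mathrm iu}=\hat\psi(1)^{-1}\int\psi(u-b)e^{\mathrm ib}\,db .$$
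By Markov's inequality, restricting to $|b|\le b_0$ changes the right side by at most $C(1+|u|)/b_0$. Substitute $u=\langle\omega,z\rangle$, choose $b_0=4CP/\epsilon$, and take real parts. The resulting measure has polynomially bounded support and total variation. ∎

Finally, a Gaussian of variance $v\ge4$, reduced modulo $2\pi$, has density within a factor $1\pm3e^{-v/2}$ of the uniform density. This follows from its Fourier series. Under Definition 2.3,
$$e^{-\gamma^2/4}\le\mu/100. \tag{3}$$
For a uniform angle $u$ and $t\ge0$, we have $\mathbb P(|\cos u|\le t)\le t$. By symmetry of $\cos u$, this gives
$$\mathbb E_{z_1}\big|\mathbb E_u\,\mathrm{sign}(\mu(1+z_1)+\cos u)\big|\le\mu\,\mathbb E|1+z_1|\le\sqrt2\,\mu. \tag{4}$$

## B Proof of Theorem 3.1 and Corollary 3.2

In this appendix, "poly" denotes a quantity at most $\Lambda^{C(k)}$ that is fixed **independently of $N$ and $d$**. The width $N$ is chosen last, as a sufficiently large power of $\Lambda$. It suffices to obtain excess loss $O(\epsilon)$ with failure probability $O_k(\delta)$, and then rescale $\epsilon$ and $\delta$.

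Put $s=N^{1/4}$, $Z=sW$ and $\tau=\epsilon/(2kR)$. Write the $l$-th row of $V_0$ as $sv_l$ and the $l$-th entry of $a_0$ as $b_l/N$. The pairs $(b_l,v_l)$ are i.i.d., with masked standard Gaussian entries. Define
$$\Psi(h)=\frac1{\sqrt N}\sum_{l=1}^Nb_l\,\sigma(\langle v_l,h\rangle),\qquad h\in\mathbb R^m .$$
For a matrix $Z$ supported on the columns $I$, a vector $g$ supported on $I$, and $j\le m$, let
$$S(Z,g,j)=\{l:\ |b_l|\ge1,\ v_{lj}\ne0,\ \|Z^\top v_l-g\|_\infty\le\tau\}.$$

### B.1 Initialization

**Lemma B.1.** With probability $1-O(\delta)$, the following hold.

1. All $|b_l|$ and $|v_{lj}|$ are at most $\kappa=\sqrt{2\log(4Nm/\delta)}$, and $\sum_lb_l^2\le N/\delta$.
2. The quantities $|\Psi|$, $|\nabla\Psi|$ and $\|\nabla^2\Psi\|_F$ are bounded on $\mathbb R^m$ by some $Q=\mathrm{poly}$ with $Q\ge1$.
3. For all $Z,g,j$, the fraction $|S(Z,g,j)|/N$ is within $\mathrm{poly}/\sqrt N$ of its expectation.

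*Proof.* Item 1 follows from Gaussian tails and Markov's inequality.

For item 2, each partial derivative of order $r\le2$ has the form $N^{-1/2}\sum_lb_lw_l\,\sigma^{(r)}(\langle v_l,h\rangle)$, where $w_l$ is a product of $r$ coordinates of $v_l$. The summands are centered. The function $\sigma^{(r)}$ has bounded variation, so it is a constant plus a finite signed mixture of indicators of half-lines. Apply (2) to halfspaces in $\mathbb R^m$, and then use Markov's inequality.

For item 3, the defining condition is an intersection of at most $2k$ halfspaces with one of $m$ fixed sets. These sets form a class of VC dimension $O_k(m)$, and (2) applies with $w=1$. ∎

Call $Z$ **$(t,P)$-good** if it vanishes outside the columns $I_t$, has $\|Z\|_F\le P$, and contains an $|I_t|\times|I_t|$ submatrix with least singular value at least $2R$. The zero matrix is $(0,P)$-good.

**Lemma B.2.** Let $1\le P\le\mathrm{poly}$ and $q(P)=\frac1{12}p^{k+2}(\tau/(2P))^k$. On the event of Lemma B.1,
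$$|S(Z,g,j)|\ge q(P)N$$
for every $(t,P)$-good $Z$, every $g$ supported on $I_t$ with $|g|\le R$, and every $j$.

*Proof.* Fix $Z,g,j$. With probability at least $0.31\,p^{k+2}$, we have $|b_l|\ge1$, and the mask of $v_l$ keeps both $j$ and the rows of the submatrix. Given such a mask, $Z^\top v_l$ is a centered Gaussian vector in $\mathbb R^{I_t}$ whose covariance has eigenvalues in $[4R^2,P^2]$.

The box of radius $\tau$ around $g$ lies in the ball of radius $2R$. On that ball the density is at least $e^{-1/2}(\sqrt{2\pi}P)^{-|I_t|}$. So the expected fraction is at least $2q(P)$. Item 3 of Lemma B.1 finishes the proof for large $N$. ∎

### B.2 Feature Growing Phase

While the upper layers are at initialization, $F_\theta(x)=N^{-1/2}\Psi(h)$ with $h=s\,\sigma(Z\bar x/s)$. Since $s^2=\sqrt N$, the first $K$ updates are
$$Z_{t+1}=Z_t+\eta_t\,M\odot\widehat{\mathbb E}\Big[-\ell'(F_\theta,y)\big(\nabla\Psi(h)\odot\sigma'(Z_t\bar x/s)\big)\bar x^\top\Big], \tag{5}$$
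where $\widehat{\mathbb E}$ is the batch average. We compare them with the idealized dynamics
$$Z^*_0=0,\qquad Z^*_{t+1}=Z^*_t+\eta_t\,M\odot G_t,\qquad G_t=\tfrac12\mathbb E_{x,y}[y\nabla\Psi(Z^*_t\bar x)\bar x^\top]. \tag{6}$$
Set
$$P_0=1,\qquad H_t=16k^kR^2\delta^{-k-1}q(P_t)^{-1/2},\qquad P_{t+1}=P_t+H_tQ .$$
All these quantities are poly, since $K\le k$.

**Lemma B.3.** With probability $1-O_k(\delta)$, the matrix $Z^*_t$ is $(t,P_t)$-good for every $t\le K$.

*Proof.* By Definition 2.1 and induction, $Z_t^*$ vanishes outside the columns $I_t$, for every initialization. By (1), $\|Z_t^*\|_F\le P_t$ on the event of Lemma B.1. It remains to find the submatrix.

*Case (a).* Fix a private neuron $j(i)$ for each $i\in I$. The submatrix with rows $j(i)$ and columns $i\in I_t$ is diagonal. We show by induction that each diagonal entry has size at least $2R\delta^{-k}$ when it first appears, and that each later step multiplies its size by at least $\delta$.

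Consider a new coordinate $i\in I_{t+1}\setminus I_t$, and let $j=j(i)$. Put
$$\chi(g)=\mathbb E[y\bar x_i\,\sigma'(\langle g,\bar x\rangle)].$$
Some $g$ supported on $I_t$, with $|g|\le R$, satisfies $|\chi(g)|\ge1/(2R)$. For $t=0$, take $g=0$. For $t\ge1$, apply Lemma A.1 with $\varsigma=\sigma'$ to the function $\phi$ of Condition 2.2. By Cauchy–Schwarz, $\int\chi\,d\nu\ge1-\epsilon\ge1/2$, which gives such a $g$. The function $\chi$ is 1-Lipschitz, so $|\chi|\ge1/(4R)$ on the box of radius $\tau$ around $g$.

Row $j$ of $Z_0^*,\dots,Z_t^*$ is zero, because $M_{ji'}=0$ for every $i'\in I_t$. By (6), these matrices therefore do not depend on $(v_{lj})_{l\le N}$. Condition on the masks, the learning rates and all other initial weights. Then
$$(G_t)_{ji}=\frac1{2\sqrt N}\sum_lb_l\,v_{lj}\,\chi(Z_t^{*\top}v_l)$$
is a centered Gaussian. If $Z_t^*$ is good and the event of Lemma B.1 holds, then Lemma B.2 bounds its conditional variance below by $q(P_t)/(8R)^2$.

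A Gaussian is smaller in size than $\delta$ times its standard deviation with probability at most $\delta$. Outside an event of this probability,
$$|(Z^*_{t+1})_{ji}|\ge H_t\,\delta\sqrt{q(P_t)}/(8R)\ge2R\delta^{-k}.$$

Now consider an old diagonal entry $z\neq 0$. It becomes $z+\eta_tG$, where $\eta_t$ is independent of $(z,G)$. If $|z+\eta_tG|<\delta|z|$, then $G\ne0$ and $\eta_t$ is within a factor $1\pm\delta$ of $-z/G$. Such an interval meets $[H_t,2H_t]$ in length at most $8\delta H_t$, so this has probability at most $8\delta$. A union bound over entries and steps completes the induction.

*Case (b).* Here
$$Z_1^*=\tfrac12H_0\,\mathrm{diag}(\nabla\Psi(0))\;M\;\mathrm{diag}(\mathbb E[y\bar x]).$$
Choose an invertible $k\times k$ submatrix of $M$ in the columns $I$. Its determinant is a nonzero integer and its norm is at most $k$, so its least singular value is at least $k^{-k}$.

Given the masks and $(b_l)$, each $\partial_j\Psi(0)$ is Gaussian with variance at least $|S(0,0,j)|/N$. So, with probability $1-O_k(\delta)$, it has size at least $\delta\sqrt{q(1)}$ on all $k$ chosen rows. Also $|\mathbb E[y\bar x_i]|\ge1/L\ge1/R$ for $i\in I$. Multiplying these bounds gives a least singular value of at least $2R$. ∎

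**Lemma B.4.** Condition on upper layers and learning rates for which Lemmas B.1 and B.3 hold. With probability $1-O(\delta)$,
$$\|Z_K-Z_K^*\|_F\le\mathrm{poly}\cdot N^{-1/8},\qquad \|V_K-V_0\|_\infty\le N^{-2},\qquad\|a_K-a_0\|_\infty\le N^{-2}.$$

*Proof.* Let $e_t=\|Z_t-Z_t^*\|_F$. The bound on $\sigma_0$ gives $\mathbb Ee_0\le\sqrt{2m}\,N^{-11/4}$.

The summands in (5) have norm at most $Q|\bar x|$. Replacing $\widehat{\mathbb E}$ by the population expectation therefore costs at most $Q\sqrt{(d+1)/B}=Q/\sqrt N$ in expectation. Next, $|F_\theta|\le Q/\sqrt N$ and $|h-Z_t\bar x|\le|Z_t\bar x|^2/s$. So the vectors multiplying $\bar x^\top$ in (5) and (6) differ by at most
$$\frac{Q^2}{\sqrt N}+\frac{Q|Z_t\bar x|}s+Q\min\Big\{2,\frac{|Z_t\bar x|^2}s\Big\}+Q|(Z_t-Z_t^*)\bar x| .$$
The two middle terms sum to at most $3Q|Z_t\bar x|/\sqrt s$. Using (1) and $\|Z_t\|_F\le P_t+e_t$, we obtain
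$$\mathbb Ee_{t+1}\le(1+4Q\eta_t)\,\mathbb Ee_t+\eta_t\big(2Q^2N^{-1/2}+3QP_tN^{-1/8}\big).$$
Iterating $K\le k$ times and applying Markov's inequality proves the first claim.

The upper layers move in this phase only when $K=1$. Each of their entries then changes by at most $H_0\kappa\sqrt m\,\widehat{\mathbb E}|Z_0\bar x|$. This bound has expectation at most $\mathrm{poly}\cdot\kappa N^{-11/4}$, and Markov's inequality gives the other claims. ∎

### B.3 Converging Phase

Condition on the preceding events. Write $Z^*=Z_K^*$, and reindex time so that the last $T$ steps run from $t=0$ to $t=T$. Let $\Phi_t(x)=\sigma(V_t\sigma(W_t\bar x))$ and $\Phi^*_l(x)=\sigma(\langle v_l,Z^*\bar x\rangle)$. In both vectors, set to zero the coordinates whose output weight is pruned.

The function $f(a)=\mathcal L(\langle a,\Phi^*\rangle)$ is convex, $N$-smooth and $\sqrt N$-Lipschitz. Let $\bar a_t$ follow exact gradient descent on $f$, with learning rate $1/N$ and $\bar a_0=a_0$.

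**Lemma B.5.** If $T=\mathrm{poly}$, then with probability at least $1-\delta$ the last iterate satisfies $\mathcal L(F_\theta)\le f(\bar a_T)+\epsilon$.

*Proof.* We first bound the motion of each layer. An output weight changes by at most $1/N$ per step. Thus $\|a_t\|_\infty\le A/N$ and $\|a_t\|_1\le A$, where $A=\kappa+1+T$. An entry of $V$ changes by at most $A/N^2$ per step, so $\|V_t\|_\infty\le2s\kappa$ for large $N$.

Each row of the gradient in $W$ is a masked batch average of vectors $\zeta\bar x$, with scalars $|\zeta|\le2s\kappa A$. By (1) and $B\ge d+1$, its mean squared norm is at most $2(2s\kappa A)^2$. Hence
$$\mathbb E\|Z_t-Z_0\|_F\le3\sqrt m\,T\kappa A\,s^2/N=3\sqrt m\,T\kappa A/\sqrt N .$$

Let $\Delta_t=\max_l\mathbb E_x|\Phi_{t,l}-\Phi_l^*|$. Replace the rows of $V_t$ by $sv_l$, replace $Z_t$ by $Z^*$, and linearize the first activation. This gives
$$\Delta_t\le\frac{m(1+TA)}{N^2}+\kappa\sqrt m\,\|Z_t-Z^*\|_F+\frac{\kappa P_K^2}{s}.$$
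Therefore $\mathbb E\Delta_t\le\mathrm{poly}\cdot\kappa^3N^{-1/8}$.

The output layer follows $a_{t+1}=a_t-(\nabla f(a_t)+r_t)/N$. The batch fluctuation contributes at most $\sqrt{N/B}$ to $\mathbb E|r_t|$. The change of features contributes at most $(1+A)\Delta_t$ to each coordinate of $r_t$. The map $a\mapsto a-\nabla f(a)/N$ is nonexpansive, so $|a_T-\bar a_T|\le N^{-1}\sum_t|r_t|$. It follows that
$$\mathcal L(F_\theta)\le f(\bar a_T)+N^{-1/2}\sum_{t<T}|r_t|+A\Delta_T .$$
The last two terms are nonnegative, with total expectation at most $\mathrm{poly}\cdot\kappa^4N^{-1/8}\le\epsilon\delta$. Apply Markov's inequality. ∎

### B.4 Generalization Analysis

*Proof of Theorem 3.1.* Fix $\phi\in\mathrm{Lip}_L(I)$, and take $\nu$ from Lemma A.1 with $\varsigma=\sigma$. Write $S(g)=S(Z^*,g,1)$ and $q=q(P_K)$, and define
$$a_l^*=\int\frac{1\{l\in S(g)\}}{|S(g)|}\,d\nu(g).$$
This vector is supported on unpruned weights. By Lemma B.2, $|a^*|\le R/\sqrt{qN}$. Also
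$$\mathbb E|\langle a^*,\Phi^*\rangle-\phi|\le\epsilon+R\tau\sqrt k\le2\epsilon,$$
so $f(a^*)\le\mathcal L(\phi)+2\epsilon$.

We have $N|a_0-a^*|^2\le D_0:=(1+\delta^{-1/2}+Rq^{-1/2})^2=\mathrm{poly}$. Choose $T=\lceil D_0/\epsilon\rceil$. The standard bound for gradient descent on a smooth convex function gives
$$f(\bar a_T)\le f(a^*)+\frac{N|a_0-a^*|^2}{2T}\le\mathcal L(\phi)+3\epsilon .$$
Now apply Lemma B.5. The number of samples is $(K+T)N(d+1)\le d\Lambda^{C(k)}$. ∎

*Proof of Corollary 3.2.* We verify Condition 2.2 with $K=1$. Clearly $\mathbb E[yx_i]=0$ for $i\ge3$. Since $y$ is even in $z_2$, we have $\mathbb E[yx_1]=\mathbb E[yx_2]=\mathbb E[yz_1]/\sqrt2$.

First replace $\gamma z_2$ by a uniform angle $u$, and put $w=\cos(u)/\mu$. Let $\varphi$ be the standard Gaussian density. The variable $w$ is symmetric, and $\mathbb P(-1\le w\le0)\ge\mu/\pi$. Hence
$$\mathbb Ey=\mathbb P(|z_1-w|\le1)\ge\frac{2\mu}\pi\,\mathbb P(0\le z_1\le2)\ge0.3\mu,$$
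$$\mathbb E[yz_1]=2\,\mathbb E\varphi(1+w)\ge\frac{2\varphi(1)\mu}\pi\ge0.15\mu .$$
By (3), restoring the true angle changes each expectation by at most $0.03\mu$. So $I_1=\{0,1,2\}$, and the three correlations are at least $\mu/12$.

Take $L=12\gamma/(\mu\epsilon)$. Let $\phi$ be $(\mu(1+z_1)+\cos\gamma z_2)/(\mu\epsilon)$, clipped to $[-L,L]$. Then $\phi\in\mathrm{Lip}_L(I_1)$ and $y\phi=|\phi|$. Integrating over $z_1$ first,
$$\mathcal L(\phi)\le\mathbb Ee^{-|\phi|}\le e^{-L}+2\epsilon/\sqrt{2\pi}\le2\epsilon .$$
Apply Theorem 3.1(b), use $\mathrm{err}\le\mathcal L/\log2$, and rescale $\epsilon$. ∎

## C Proof of Theorems 4.1 and 4.2

The notation in Sections C.1 and C.2 is local to them.

### C.1 Supporting Properties

**Lemma C.1.** Let $s$ be the first coordinate of a uniform unit vector in $\mathbb R^\nu$. Let $\psi$ be bounded, nonnegative and $2\pi$-periodic, with mean one. Let $G$ be a real polynomial of degree at most $2q$, with $|G|\le1$ on $[-1,1]$. If $0<\kappa\le1/2$ and $1\le\lambda\le\min\{\kappa\omega,(\nu-7)/4\}$, then for every real $u$,
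$$\big|\mathbb E[G(s)(\psi(u+\omega s)-1)]\big|\le7\exp(2q\kappa+\kappa^2\nu-\lambda).$$

*Proof.* Put $w=1-s^2$ and $h=(\nu-3)/2$. The density of $s$ is proportional to $w^h$. The Fourier coefficients of $\psi$ have modulus at most one, and its Fourier series converges in $L^2$. So the left side is at most $2\sum_{j\ge1}|\mathbb E[G(s)e^{\mathrm ij\omega s}]|$.

Move the integral to the contour $z=s+\mathrm i\kappa w$. It stays in the unit disc, where $(1-z^2)^h$ is analytic. On the contour,
$$|dz/ds|\le\sqrt2,\qquad |e^{\mathrm ij\omega z}|\le e^{-j\lambda w},$$
$$|1-z^2|^2=w^2\big((1+\kappa^2w)^2+4\kappa^2s^2\big)\le w^2(1+4\kappa^2).$$
The contour also lies inside the ellipse with foci $\pm1$ and semi-minor axis $\kappa$. Bernstein's inequality for this ellipse gives $|G(z)|\le(\kappa+\sqrt{1+\kappa^2})^{2q}\le e^{2q\kappa}$. Summing over $j$ bounds the left side by
$$2\sqrt2\,e^{2q\kappa+\kappa^2\nu}\;\mathbb E\frac1{e^{\lambda w}-1}.$$

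The function $w^{\lambda+1}/(e^{\lambda w}-1)$ increases on $(0,1]$, since its logarithmic derivative is at least $\lambda/w-\lambda$. As $\lambda+1\le h/2$, the last expectation is at most $\mathbb E[w^{-h/2}]/(e^\lambda-1)$. Finally $\mathbb E[w^{-h/2}]\le\sqrt2$, by the substitution $s=\sqrt2\,t$ and the inequality $(1-2t^2)^{h/2}\le(1-t^2)^h$. The claim follows because $4/(1-e^{-1})<7$. ∎

### C.2 The Hidden Direction Is Not Found

Let $x\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^D$, let $\xi$ be independent side information, and let $v$ be a unit vector. Suppose that $y\in\{\pm1\}$ has conditional law $\pi(y\mid\xi,\gamma\langle v,x\rangle)$, periodic in the last argument with period $2\pi$. Let $\bar\pi(y\mid\xi)$ be its average over a period.

Consider a learner that stores a matrix $U_t\in\mathbb R^{S\times D}$. At step $t$ it observes $(\xi_t,U_tx_t,y_t)$ for a fresh sample and sets
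$$U_{t+1}=A_tU_t+b_tx_t^\top .$$
Here $A_t$ and $b_t$ are arbitrary measurable functions of its observations so far. After $n$ steps it predicts $y_n$ from those observations, $\xi_n$ and $U_nx_n$.

**Proposition C.2.** Let $S\le D/40$ and $\Gamma=\min\{\gamma^2,D\}$. Suppose that the projection of $v$ onto the row span of $U_0$ has squared norm at most $1/16$. Then the prediction is correct with probability at most
$$\mathbb E\max_y\bar\pi(y\mid\xi)+24(n+1)^2e^{-\Gamma/50}.$$

*Proof.* We may condition on $U_0$ and on the learner's randomness. We may assume that the last term is below one, so that $\Gamma\ge100$. Put
$$\nu=D-S,\qquad q=\lfloor\Gamma/32\rfloor,\qquad \epsilon_0=7e^{q/2-\Gamma/16}.$$
Then $2^{-q}\le2e^{-\Gamma/50}$, $2^q\epsilon_0\le7e^{-\Gamma/50}$ and $n\epsilon_0\le1$.

*Step 1: a moving frame.* We maintain a factorization $U_t=C_tQ_t$, where $Q_t$ has $S$ orthonormal rows, and write $\alpha_t=Q_tv$. To form $Q_0$, complete a basis of the row span of $U_0$ by vectors orthogonal to $v$. Then $|\alpha_0|^2\le1/16$.

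Decompose $x_t=Q_t^\top c_t+r_tu_t$, where $u_t$ is a unit vector orthogonal to the rows of $Q_t$. Given the past, $c_t\sim\mathcal N(0,\mathrm{Id})$, $r_t^2\sim\chi^2_\nu$, and
$$\beta_t:=\langle u_t,v\rangle=\sqrt{1-|\alpha_t|^2}\;s_t,$$
with $s_t$ distributed as in Lemma C.1. The variables $\xi_t,c_t,r_t,s_t$ are independent of each other and of the past. Call the sequence $(\xi_t,c_t,r_t,y_t)_t$ the *transcript*.

In the frame formed by $Q_t$ and $u_t$, the matrix $U_{t+1}$ has coefficients $[A_tC_t+b_tc_t^\top,\ r_tb_t]$. By Gram–Schmidt, factor this matrix as $C_{t+1}R_t$, where $R_t\in\mathbb R^{S\times(S+1)}$ has orthonormal rows. Let $Q_{t+1}$ be $R_t$ applied to the enlarged frame. By induction, $C_t$, $R_t$ and the observations $U_tx_t=C_tc_t$ are functions of the transcript. Moreover,
$$\alpha_{t+1}=R_t(\alpha_t,\beta_t),\qquad \langle v,x_t\rangle=\langle c_t,\alpha_t\rangle+r_t\beta_t .$$

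Let $\bar{\mathbb P}$ be the law of this process when $y_t$ is drawn from $\bar\pi(\cdot\mid\xi_t)$. Under $\bar{\mathbb P}$, the transcript is independent of $(s_t)$. The true law has density $\prod_t\psi_t$ with respect to $\bar{\mathbb P}$, where
$$\psi_t=\frac{\pi\big(y_t\mid\xi_t,\ \gamma\langle c_t,\alpha_t\rangle+\gamma r_t\sqrt{1-|\alpha_t|^2}\,s_t\big)}{\bar\pi(y_t\mid\xi_t)} .$$
Labels with $\bar\pi=0$ have probability zero under both laws.

Call step $t$ *regular* if $r_t^2\ge D/2$. By the chi-square tail bound, a step is irregular with probability at most $e^{-D/25}$. If step $t$ is regular and $|\alpha_t|^2\le1/2$, the frequency of $\psi_t$ in $s_t$ is at least $\sqrt{\Gamma D}/2$. Lemma C.1, with $\kappa=\frac14\sqrt{\Gamma/D}$ and $\lambda=\Gamma/8$, then gives
$$\big|\mathbb E_{s_t}[G(s_t)(\psi_t-1)]\big|\le\epsilon_0 \tag{7}$$
for every polynomial $G$ of degree at most $2q$ that is bounded by one on $[-1,1]$.

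*Step 2: moments under $\bar{\mathbb P}$.* Fix the transcript. Then $\alpha_t$ is a fixed linear contraction of $(\alpha_0,\beta_0,\dots,\beta_{t-1})$. Let $Y$ be the contribution of the $\beta_j$, so that $|\alpha_t|^2\le1/8+2|Y|^2$.

The variable $s_j$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/\nu)$. Successive conditioning therefore gives $\bar{\mathbb E}e^{\langle g,Y\rangle}\le e^{|g|^2/(2\nu)}$ for every $g$. Averaging over $g\sim\mathcal N(0,16q\,\mathrm{Id})$, and using $16q/\nu\le20/39$, we get
$$\bar{\mathbb E}e^{8q|Y|^2}\le(1-16q/\nu)^{-S/2}\le e^{16qS/\nu}\le e^{q/2}.$$
Since $(4|\alpha_t|^2)^q\le e^{q(4|\alpha_t|^2-1)}\le e^{-q/2+8q|Y|^2}$, it follows that
$$\bar{\mathbb E}\big[|\alpha_t|^{2q}\mid\text{transcript}\big]\le4^{-q}. \tag{8}$$

*Step 3: transfer to the true law.* Fix $t\le n$ and a transcript whose first $t$ steps are regular. On the unit ball, set $G_t(\alpha)=V_t(\alpha)=|\alpha|^{2q}$. For $j<t$, write $\alpha'=R_j(\alpha,\sqrt{1-|\alpha|^2}\,s_j)$ and define
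$$G_j(\alpha)=\mathbb E_{s_j}G_{j+1}(\alpha'),\qquad V_j(\alpha)=1\{|\alpha|^2\le1/2\}\;\mathbb E_{s_j}[\psi_jV_{j+1}(\alpha')].$$

Each $G_j$ takes values in $[0,1]$. It is also a polynomial of degree at most $2q$: odd powers of $s_j$ average to zero, and even powers turn the square root into a polynomial of the same degree.

So (7) applies both to $s_j\mapsto G_{j+1}(\alpha')$ and to the constant one. If $V_{j+1}\le G_{j+1}+\rho$ with $\rho\ge0$, then $V_j\le G_j+\epsilon_0+\rho(1+\epsilon_0)$. By backward induction and (8),
$$V_0(\alpha_0)\le G_0(\alpha_0)+(1+\epsilon_0)^t-1\le4^{-q}+2n\epsilon_0 .$$

Average over transcripts under $\bar{\mathbb P}$, and use the density $\prod_j\psi_j$. The true probability that the first $t$ steps are regular and that $t$ is the first time with $|\alpha_t|^2>1/2$ is then at most $2^q(4^{-q}+2n\epsilon_0)$. By a union bound, outside an event of probability $17(n+1)^2e^{-\Gamma/50}$, steps $0,\dots,n$ are regular and $|\alpha_n|^2\le1/2$.

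*Step 4: the test sample.* Neither this event nor the prediction depends on $s_n$ or $y_n$. When step $n$ is regular and $|\alpha_n|^2\le1/2$, inequality (7) with $G=1$ shows that each label $y$ has conditional probability at most $\bar\pi(y\mid\xi_n)+\epsilon_0$. Adding the error terms proves the proposition. ∎

### C.3 Generalization Analysis

*Proof of Theorem 4.1.* Let $J\subseteq\{1,\dots,d\}$ be the set of columns of $M$ with no pruned entry. A column lies outside $J$ with probability at most $m(1-p)$. By a union bound and Markov's inequality, with probability at least $1-6m(1-p)$ we have $1,2\in J$ and $|J|\ge3d/4$. Condition on such a mask.

Let $e=(e_1+e_2)/\sqrt2$, $v=(e_1-e_2)/\sqrt2$ and $\mathcal H=\mathbb R^J\cap e^\perp$. The dimension $D$ of $\mathcal H$ is at least $d/2$. Take as input the projection of $x$ onto $\mathcal H$, and take $\xi=(z_1,(x_i)_{i\notin J})$.

Let $U_t$ consist of the rows of $W$, of the momentum buffer and of the running batch sum, all projected onto $\mathcal H$. It has $3m\le D/40$ rows. The mask does nothing on the columns $J$, so the updates of $U_t$ have the form in Section C.2. The remaining parts of these matrices, the values $W\bar x$, and $\vartheta$ are functions of the initialization and the learner's observations and randomness.

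It remains to check the initial alignment. Let $P$ be the projection in $\mathbb R^J$ onto the row span of $W_0$ restricted to the columns $J$. These columns are exchangeable, so $\mathbb E(P_{11}+P_{22})\le2m/|J|$. Outside an event of probability $O(m/d)$,
$$|Pe|^2+|Pv|^2=P_{11}+P_{22}\le1/17 .$$
Every $w$ in the row span then satisfies $\langle w,e\rangle^2+\langle w,v\rangle^2\le|w|^2/17$. Its projection $w'$ onto $\mathcal H$ therefore satisfies $\langle w',v\rangle^2\le|w'|^2/16$, as required.

By (4), $\mathbb E\max_y\bar\pi(y\mid\xi)\le1/2+\mu/\sqrt2$. Also $\Gamma\ge\gamma^2/72$. Proposition C.2 now gives the theorem with $c=1/(150\cdot72)$. ∎

*Proof of Theorem 4.2.* We adapt the reduction of Song et al. (2021), using the following result of Bruna et al. (2021), written in our normalization.

> Let $w$ be a uniform unit vector in $\mathbb R^D$, let $\gamma\ge2\sqrt{2\pi D}$, and let $\beta\in(0,1)$ with $\gamma/\beta\le\mathrm{poly}(D)$. Consider samples $(x',u)$ with $x'\sim\mathcal N(0,\mathrm{Id})$ and $u=\gamma\langle w,x'\rangle+\mathcal N(0,\beta^2)\bmod2\pi$. Distinguishing them in polynomial time, with non-negligible advantage, from samples in which $u$ is uniform and independent yields a polynomial-time quantum algorithm for GapSVP within a polynomial factor.

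Take $D=d-1$ and identify $\mathbb R^D$ with $e^\perp$, where $e=(e_1+e_2)/\sqrt2$. From each sample, using a fresh $z_1\sim\mathcal N(0,1)$, form
$$x=z_1e+x',\qquad y=\mathrm{sign}(\mu(1+z_1)+\cos u).$$
Run the learner. Then use $O(\mu^{-2})$ further samples to estimate its error within $\mu/10$, with probability $0.99$. Accept if the estimate is at most $1/2-0.85\mu$.

In the first case, the noise changes a label with probability $O(\beta/\mu)$, because $z_1$ has bounded density. For a sufficiently small inverse-polynomial $\beta$, no label changes, with probability $0.99$. The data then form a rotated wavy halfspace. By equivariance, we accept with probability at least $0.48$.

In the uniform case, (4) shows that every classifier has error at least $1/2-\mu/\sqrt2$. We accept with probability at most $0.01$. This gives the required distinguisher. ∎

## D Proof of Theorem 5.1

With probability $(1-p)^m\ge1-mp$, column 1 of $M$ is zero. Then $F_\theta$ does not depend on $x_1$, for any choice of weights.

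Let $y'=\mathrm{sign}\cos(\gamma z_2)$. Given the other coordinates, $\gamma z_2$ is Gaussian with variance $\gamma^2/2$. By (3),
$$\mathbb P(y'F_\theta(x)\le0)\ge1/2-0.03\mu .$$
The labels $y$ and $y'$ can differ only when $|\cos(\gamma z_2)|\le\mu|1+z_1|$. This event has probability at most $(1+0.03\mu)\sqrt2\,\mu\le1.5\mu$. Hence $\mathrm{err}(F_\theta)\ge1/2-2\mu$. ∎
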